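# The Price of Canonical Ordering in Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a decoder-only transformer needs to read one entry of the canonical (sorted) order of its context. The prompt lists $n$ records and then asks for the $k$-th smallest. At polylogarithmic width, $\Theta(\log\log n)$ layers are necessary and sufficient. The lower bound is unconditional and holds for i.i.d. uniform records: a shallower decoder predicts a one-bit label with probability $1/2+o(1)$. In contrast, two layers suffice without the causal mask, and six suffice if the question comes first.

More generally, consider width $B\ge\operatorname{polylog} n$, with $a$ scratch tokens before the question, $b$ scratch tokens after it, and $T$ chain-of-thought tokens. The optimal depth is

$$\Theta\left(1+\frac1{T+1}\log\Big(2+\frac{\log (n/(a+1))}{\log((b+1)B)}\Big)\right).$$

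Thus $n^{\varepsilon}$ blank tokens after the question make the depth constant, while $n^{0.99}$ blank tokens before it leave the depth at $\Theta(\log\log n)$.

## 1 Introduction

Many prompts are really sets: labeled examples, retrieved facts, or candidate answers. A model can guarantee that their order does not matter by working with a canonical order, such as the lexicographic order of keys. Alur, Hays, Raghavan and Shah [1] ask whether a decoder-only transformer can do this. They show that a decoder cannot write the unpermuted sequence into its residual stream, and that it can once the causal mask is removed or blank "scratch" tokens are appended. They conjecture that this is one way in which meaningless tokens support reasoning.

Their impossibility result rests on where the output must be written, since an early position cannot depend on a later one. It does not constrain an answer read at the last position, which sees the whole prompt. Their task also supplies the permutation explicitly, whereas in their motivating example it must be inferred from the keys. So two questions remain. Does the mask prevent a decoder from *using* the canonical order? If so, how many scratch tokens remove the obstacle?

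**Canonical selection.** We study the simplest use of the canonical order, which is reading a single entry. The model sees $n$ records of the form (key, label), then a number $k$, and must return the $k$-th smallest record. Shuffling the records does not change the answer.

| Records | Question | Answer |
|---|---|---|
| (41,0) (7,1) (93,1) (25,0) | $k=2$ | (25,0) |
| (25,0) (93,1) (41,0) (7,1) | $k=2$ | (25,0) |

**Contributions.** We determine the depth of this task up to a constant factor, jointly in the width, the number and placement of scratch tokens, and the length of the chain of thought. At polylogarithmic width the results are as follows.

| Setting | Optimal depth |
|---|---|
| No causal mask | at most 2 |
| Decoder, question before the records | at most 6 |
| Decoder, question after the records | $\Theta(\log\log n)$ |
| Same, with $n^{0.99}$ scratch tokens before the question | $\Theta(\log\log n)$ |
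| Same, with $n^{\varepsilon}$ scratch tokens after the question, $\varepsilon$ fixed | $\Theta(\log(2/\varepsilon))$ |
| Same, with $T$ generated tokens | $\Theta(1+(\log\log n)/(T+1))$ |

The closest earlier result is the unconditional lower bound of Chen, Peng and Wu [2]. They show that $L$-layer decoders need width $n^{2^{-4L}}$, in the worst case, to compose $L$ tables that are carefully sized and placed in the prompt. Encoders solve their task with $O(\log L)$ layers.

Our lower bound builds on their argument and has the same doubly exponential form. It goes further in three ways.

1. It holds for a permutation-invariant task on i.i.d. prompts, and it rules out any constant advantage over guessing. No adversarial arrangement of the context is needed.
2. It separates two-layer encoders from decoders of every constant depth.
3. It is matched by a construction. The doubly exponential tradeoff is therefore the true cost of this task, and it gives the rate at which blank tokens can replace layers or generated tokens.

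**Limitations.** The results concern expressivity, and we make no claim about training. Width counts bits, so infinite-precision models are not covered. A record occupies one token from a vocabulary of polynomial size, and the constructions depend on $n$. The constants in the lower bound are large, and we do not determine the leading constant.

**Organization.** Section 2 gives the model and the theorems. Appendix A covers further related work and the origins of the techniques. Appendix B contains the proofs.

## 2 Statement of Technical Results

Throughout, $n\ge4$ is a power of two and logarithms are base two.

**Definition 1 (Canonical selection).** A *record* is a pair (key, label) in $\{0,\dots,n^3-1\}\times\{0,1\}$. Given $n$ records and a *question* $k\in[n]$, the answer is the $k$-th record in lexicographic order, counted with multiplicity. In a *random prompt*, the records and $k$ are independent and uniform.

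**The transformer model.** We use the model of [2], with rounding made explicit. Numbers are multiples of $2^{-p}$ of absolute value less than $2^p$, where $p\ge\log n$. We write $[\cdot]_p$ for rounding to the nearest such number. Each position holds a state of $d$ numbers, initially a function of its token and its position.

Each of the $L$ layers has $H$ heads. A head maps the state at each position $j$ to a query $q_j$, a key $\kappa_j$ and a value $v_j$, each of $d$ numbers. Its output at position $t$ is

$$\left[\frac{\sum_{j\le t}e_jv_j}{\sum_{j\le t}e_j}\right]_p,\qquad e_j=\Big[\exp\big(\langle q_t,\kappa_j\rangle-\max_{i\le t}\langle q_t,\kappa_i\rangle\big)\Big]_p .$$

The next state is a function of the current state and the head outputs. The *width* is $B=Hdp$. Without the causal mask, the sums and the maximum range over all positions.

The lower bound allows all position-wise maps to be arbitrary. In the constructions, queries, keys and values are coordinate projections, and the other maps are elementary integer arithmetic.

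Unless stated otherwise, the sequence has the form

$$\texttt{BOS},\quad n\text{ records},\quad a\text{ scratch tokens},\quad k,\quad T\text{ generated tokens},\quad b\text{ scratch tokens},$$

where $0\le a<n$ and $0\le b,T\le n$. Scratch tokens are copies of one blank symbol. Each generated token is chosen, possibly at random, from the final state of the preceding position. The answer is read at the last position. All our bounds are expressed through

$$\Lambda=\log\left(2+\frac{\log(n/(a+1))}{\log((b+1)B)}\right).$$

### 2.1 The impossibility of canonical selection with a shallow decoder

**Theorem 1.** *Suppose $L(T+1)\le\Lambda/10-1$. On a random prompt, every $L$-layer decoder of width $B$ outputs the label of the answer with probability at most*

$$\frac12+\Big(\frac{n}{a+1}\Big)^{-10^{-2L(T+1)-3}}\ \le\ \frac12+\frac1{(\log n)^{10}}.$$

The intuition is that late records shift the ranks of early ones. A short final block of the prompt determines a coarse shift. That shift tells the model where to look in a longer, earlier block, which determines a finer shift, and so on. Earlier blocks cannot resolve this chain in advance because they do not see the later ones. Later blocks cannot resolve it because they have too little memory. A random list contains such a chain of length $\Omega(\Lambda)$.

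The proof allows each record position to store any $3LB$-bit function of its prefix, however expensive to compute. It also allows the $a$ positions before the question to store any such functions of all the records.

### 2.2 The possibility of canonical selection with no mask or an early question

**Theorem 2.** *Width $(\log n)^{O(1)}$ suffices to solve canonical selection on every input, with no scratch or generated tokens, using*

1. *two layers, if there is no causal mask;*
2. *six layers with the causal mask, if $k$ precedes the records.*

Part 1 is the familiar method of sorting by counting [8]. Part 2 implies, for example, that a constant-depth decoder finds the median. The obstacle in Theorem 1 thus needs both the mask and a question that arrives late.

### 2.3 The possibility of canonical selection with depth or input padding

**Theorem 3.** *There is a constant $C$ with the following property. If $B\ge(\log n)^C$, $L\ge12$ and $L(T+1)\ge52\Lambda$, then some $L$-layer decoder of width at most $B$ solves canonical selection on every input.*

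A direct search with $B^{\Theta(1)}$ pivots per layer would take $\Theta(\log n/\log B)$ layers. We do exponentially better by using the records themselves as scratch space. If $W$ candidates remain, the last $\sqrt W$ of them to arrive have seen almost all the others. Together they can store an index that narrows the search to $O(\sqrt W)$ candidates. These indices can be built before the question is known, for every candidate set the search might reach.

Theorems 1 and 3 immediately give the following.

**Corollary 1.** *For $B\ge(\log n)^C$, the least depth at which a decoder of width at most $B$ solves canonical selection is $\Theta(1+\Lambda/(T+1))$. The same is true if we only require the correct label on 51% of random prompts.*

In particular, take $a=T=0$, polylogarithmic width, and a sufficiently large fixed depth $L$. Then $n^{2^{-\Theta(L)}}$ scratch tokens are necessary and sufficient. This confirms the mechanism conjectured in [1] for its motivating example. It also shows the limits of that mechanism, since $O(\log\log n)$ generated tokens do the work of these polynomially many blank ones.

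## A Additional related work

Blank tokens were studied empirically in [3, 4]. With polynomially many of them, constant-depth transformers of logarithmic precision capture $\mathsf{TC}^0$ [5, 6]. London and Kanade [6] separate padded from unpadded models at constant precision and leave logarithmic precision open. Corollary 1 gives a quantitative separation for decoders of logarithmic precision and polylogarithmic width. On different tasks, Brauer et al. [7] observe that filler helps after the question but not before it.

Amiri et al. [9] show that the median needs a linear chain of thought under unique hard attention. Softmax attention can count, and Theorem 2 shows that it escapes this bound. Trained decoders can recite a sorted list by attending from each output to its successor [10]. The difficulty we identify is random access to that list. Random access by *position* takes one softmax layer [11], and that paper also records multi-layer lower bounds at infinite precision as open. The bound of [2] is transferred to another composition task in [12]. The bounds of [13] concern caches computed without interaction between tokens.

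Selection has $\log\log n$ complexity in other models, including parallel comparisons [14] and random-order streams [15, 16]. Those lower bounds do not apply to decoders, which retain the whole input and can count. Indeed, they hold for the median, which is easy here. We borrow from that literature the ideas of shrinking a candidate set by a power at each step and of exploiting random fluctuations in ranks.

Blocks that shrink toward the end of the input go back to [17], and round elimination to [18]. Our communication model adapts that of [2]. We also take from [2] the observation that one round of replies can be shared among many values of a later block. Lemma 3 is an average-case, information-theoretic form of this step. The sorted chunks in the proof of Theorem 2 follow the logarithmic method of [19].

## B Proofs

The first lemma isolates what the lower bound uses about decoders. Cut the records into $R+1$ consecutive *blocks*, numbered backwards, so that block $1$ is last and block $R+1$ is first. An *$(R,Q)$-protocol* works as follows.

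- Every record position has a *cache* of $Q$ bits, an arbitrary function of the records up to that position.
- A *reader* receives $k$ and $aQ$ bits of advice, an arbitrary function of all the records.
- In each of $R$ rounds, the reader sends a message of any length, which includes the round number. Each block replies with a function of that message and its own caches. The replies have fixed lengths totalling at most $Q$ bits per round.
- The reader then outputs a bit.

**Lemma 1.** *Let $R=2L(T+1)$ and $Q\ge10(R+1)(b+1)B$. For any choice of blocks, the label output by a deterministic decoder is computed by an $(R,Q)$-protocol.*

*Proof.* The cache of a position consists of its input states to the $L$ layers, which take at most $3LB\le Q$ bits. The advice consists of the corresponding states of the $a$ scratch positions. The states of $\texttt{BOS}$ are constants.

The reader simulates all positions from the question onward. These form $T+1$ segments of at most $b+1$ positions, each starting at the question or at a generated token. The tokens of a segment are known once the previous segment has been simulated.

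One layer of one segment takes two rounds. First the reader sends all the queries, and each block returns its maximum score for each. Together with the positions the reader holds, this gives the overall maxima. The reader then sends the queries and the maxima, and each block returns its exact contributions to $\sum e_j$ and $\sum e_jv_j$. Since $p\ge\log n$, either reply takes at most $10dp$ bits per block, head and position. ∎

### B.1 Proof of Theorem 1

We prove the following statement and deduce the theorem at the end.

**Proposition 1.** *Let $R\ge1$, let $Q\ge20\log n$ be a power of two, and suppose $n/(a+1)\ge Q^{10^{R+2}}$. For the blocks chosen below, every $(R,Q)$-protocol outputs the correct label on a random prompt with probability at most $1/2+84R/Q$.*

**Parameters.** Put $\theta_{R+1}=Q^{9R}$ and $\theta_\ell=\theta_{\ell+1}^6$ for $1\le\ell\le R$. Since $9R\cdot6^{R+1}\le10^{R+2}$, we have $n/(a+1)\ge\theta_1^6$. Block $\ell\le R$ has $n_\ell=n/\theta_\ell^2$ records, and block $R+1$ has the rest. For $1\le\ell\le R+1$, define:

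| Parameter | Role |
|---|---|
| $\alpha_\ell=Q^2\theta_\ell^4$ | expected number of records in a cell |
| $\Delta_\ell=Q\theta_\ell$ | largest shift in rank that we follow |
| $s_\ell=Q^2\theta_\ell$ | spacing between questions |
| $N_\ell=n/(Q^{3\ell-1}\theta_\ell)$ | number of questions |
| $D_\ell=N_\ell/(Q^2\alpha_\ell)$ | information available to the reader |

Two keys coincide with probability at most $1/n\le1/Q$. We pay this error at the end, and until then we order records by key and break ties by position.

**Step 1: a chain of shifts inside a random list.** For each $\ell\le R+1$, divide the key space into $n/\alpha_\ell$ equal intervals, the *$\ell$-cells*. For $\ell\le R$, the first and last $1/(2Q^2)$ fractions of an $\ell$-cell are its left and right *fringes*, and the remainder is its *core*. A record of block $\ell\le R$ is *movable* if its key lies in a fringe of an $\ell$-cell.

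We sample the records in two stages. First draw a uniform *reference list*. Then obtain the *actual list* by two changes.

- Each movable record keeps its cell and its offset within the fringe. A fresh fair coin chooses between the left and right fringe.
- Every label in block $R+1$ is redrawn.

The actual list is again uniform. Let $Z_\ell$ denote the coins of block $\ell\le R$, and let $Z_{R+1}$ denote the new labels.

Call a record *$\ell$-exceptional* if $\ell\le R$ and it lies in a fringe of an $\ell$-cell, or if $\ell=R+1$ and it lies outside block $R+1$. The reference list is *regular* if every $\ell$-cell $c$ satisfies the following.

1. It contains between $\alpha_\ell/2$ and $2\alpha_\ell$ records.
2. At most $2\alpha_\ell/Q^2$ of them are $\ell$-exceptional.
3. If $\ell\le R$, the number $m_c$ of movable records of block $\ell$ in $c$ lies in $[\theta_\ell^2/2,\,2\theta_\ell^2]$.
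4. If $\ell\le R$, the number of these in the left fringe is within $\Delta_\ell/2$ of $m_c/2$.

The first three counts have means $\alpha_\ell$, at most $\alpha_\ell/Q^2$, and $\theta_\ell^2$. By Chernoff bounds, each of these conditions fails with probability at most $2e^{-Q^2/8}$. Given the third, Hoeffding's inequality gives the same bound for the fourth. There are at most $n$ cells, so the list is irregular with probability at most $8ne^{-Q^2/8}\le1/Q$.

Fix a regular reference list from now on. The variables $Z_1,\dots,Z_{R+1}$ are independent and uniform. The caches of block $\ell$ depend only on $Z_{\ge\ell}=(Z_\ell,\dots,Z_{R+1})$.

For $k\in[n]$, let $e(k)$ be the record of rank $k$ in the reference list, and let $c_\ell(k)$ be the $\ell$-cell of its reference key. For $\ell\le R$, call $k$ *$\ell$-safe* if every integer within $2\Delta_\ell$ of $k$ is the reference rank of a key in the core of $c_\ell(k)$. Call $k$ *$(R+1)$-safe* if $e(k)$ is in block $R+1$.

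An $\ell$-cell accounts for at most $2\alpha_\ell/Q^2+4\Delta_\ell\le3\alpha_\ell/Q^2$ ranks that are not $\ell$-safe. An interval of $J\ge\alpha_\ell$ ranks meets at most $2J/\alpha_\ell+2\le4J/\alpha_\ell$ such cells. Hence

$$\text{among any }J\ge\alpha_\ell\text{ consecutive ranks, at most }12J/Q^2\text{ are not }\ell\text{-safe.}\tag{1}$$

For an $\ell$-cell $c$ with $\ell\le R$, let $\xi_c$ be the number of records of block $\ell$ in its left fringe in the actual list, minus that number in the reference list. Define $f_{R+1}(k)$ to be the actual label of $e(k)$ if $k$ is $(R+1)$-safe, and $\bot$ otherwise. For $\ell\le R$, define

$$f_\ell(k)=\begin{cases}f_{\ell+1}(k-\xi_{c_\ell(k)})&\text{if $k$ is $\ell$-safe and }|\xi_{c_\ell(k)}|\le\Delta_\ell,\\ \bot&\text{otherwise.}\end{cases}$$

The function $f_\ell$ depends only on $Z_{\ge\ell}$.

**Lemma 2.** *If $f_1(k)\ne\bot$, then $f_1(k)$ is the label of the record of rank $k$ in the actual list.*

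*Proof.* Put $k_1=k$, $c_\ell=c_\ell(k_\ell)$ and $k_{\ell+1}=k_\ell-\xi_{c_\ell}$. Let $e=e(k_{R+1})$. This record is in block $R+1$, so its key does not move. For every $\ell\le R$,

$$|k_{R+1}-k_\ell|\le\sum_{j\ge\ell}\Delta_j\le2\Delta_\ell,$$

so the key of $e$ lies in the core of $c_\ell$.

A movable record of block $\ell$ stays in its $\ell$-cell. If that cell is not $c_\ell$, the record stays on the same side of $e$. If it is $c_\ell$, the record precedes $e$ exactly when it is in the left fringe. The actual rank of $e$ is therefore $k_{R+1}+\sum_\ell\xi_{c_\ell}=k$. ∎

**Step 2: removing one block and one round.** For $1\le\ell\le R+1$, an *$\ell$-strategy* consists of:

- a finite random variable $A$, jointly distributed with $Z_{\ge\ell}$, such that $I(A;Z_{\ge\ell})\le D_\ell$;
- a set $K$, determined by $A$, of at most $N_\ell$ ranks that are $\ell$-safe and pairwise at least $s_\ell$ apart;
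- a reader that, given $A$ and $k\in K$, talks to blocks $\ell,\dots,R+1$ for $R+1-\ell$ rounds and outputs a bit.

The blocks keep their original caches and reply functions. The *score* of the strategy is the expected number of $k\in K$ for which $f_\ell(k)$ equals the output or $\bot$. Let $V_\ell$ be the supremum of the score divided by $N_\ell$.

We use one standard inequality. Let $Z$ be uniform with independent parts $Z_c$, and let $X$ be a finite random variable. Let $\delta_c(X)$ be the total variation distance between the law of $Z_c$ given $X$ and the uniform law. Pinsker's inequality and subadditivity of entropy give

$$\sum_c\mathbb E\,\delta_c^2\le\tfrac12 I(Z;X).\tag{2}$$

**Lemma 3.** *We have $V_{R+1}\le1/2+1/Q$, and $V_\ell\le V_{\ell+1}+80/Q$ for $\ell\le R$.*

*Proof.* An $(R+1)$-strategy has no rounds, so its outputs are determined by $A$ and $k$. The values $f_{R+1}(k)$ for $k\in K$ are distinct bits of $Z_{R+1}$. By (2) and Cauchy–Schwarz, the score is at most $N_{R+1}/2+\sqrt{N_{R+1}D_{R+1}}$. This proves the first claim.

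Now take an $\ell$-strategy with $\ell\le R$. Write $Y=Z_{\ge\ell+1}$ and $\vartheta=\theta_{\ell+1}$, and put

$$x=\frac{N_{\ell+1}}{N_\ell}=\frac{\theta_\ell}{Q^3\vartheta}.$$

Draw $(A,Y)$. Then draw $Z^{(1)},\dots,Z^{(x)}$ independently from the law of $Z_\ell$ given $(A,Y)$. Each triple $(A,Z^{(i)},Y)$ has the original distribution.

*The new advice.* Let $A'$ consist of:

- $A$ and all the copies $Z^{(i)}$;
- for each $i$, the caches of block $\ell$ on input $(Z^{(i)},Y)$;
- for each $k\in K$, the first-round replies of blocks $\ell+1,\dots,R+1$.

The last item does not depend on $i$, because the first message depends only on $(A,k)$ and those blocks depend only on $Y$. It therefore takes at most $N_\ell Q$ bits in total.

Write $\mathbb H$ for entropy. Since $Z_\ell$ and $Y$ are independent,

$$\begin{aligned}I(A,Z^{(1)},\dots,Z^{(x)};Y)&=I(A;Y)+\mathbb H(Z^{(1)},\dots,Z^{(x)}\mid A)-x\,\mathbb H(Z_\ell\mid A,Y)\\&\le I(A;Y)+x\,I(Z_\ell;A\mid Y)\\&\le xD_\ell.\end{aligned}$$

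Thus $I(A';Y)\le xD_\ell+xn_\ell Q+N_\ell Q$. Substituting the parameters and using $\vartheta\ge Q^{9R}$ gives

$$\frac{I(A';Y)}{D_{\ell+1}}\le\frac1{\vartheta^{20}}+\frac{Q^{3\ell+4}}{\vartheta^2}+\frac{Q^8}{\vartheta}\le\frac3Q\le1.$$

*The new questions.* For $k\in K$ and $i\in[x]$, let $k^{(i)}=k-\xi_{c_\ell(k)}(Z^{(i)})$. Call the pair $(k,i)$ *good* if

1. $|k^{(i)}-k|\le\Delta_\ell$;
2. $k^{(i)}$ is $(\ell+1)$-safe;
3. $|k^{(i)}-k^{(i')}|\ge s_{\ell+1}$ for all $i'\ne i$.

Let $K'=\{k^{(i)}:(k,i)\text{ is good}\}$. This set is determined by $A'$ and has at most $N_{\ell+1}$ elements. Elements from the same $k$ are $s_{\ell+1}$ apart by condition 3. Elements from different $k$ are at least $s_\ell-2\Delta_\ell\ge s_{\ell+1}$ apart. In particular, each element of $K'$ comes from exactly one good pair.

*The new reader.* On question $k^{(i)}\in K'$, run the old reader on question $k$ and input $(Z^{(i)},Y)$. The advice $A'$ supplies the whole first round and every reply of block $\ell$. Only $R-\ell$ rounds with the other blocks remain, so this is an $(\ell+1)$-strategy.

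For a good pair, the value of $f_\ell(k)$ on $(Z^{(i)},Y)$ equals $f_{\ell+1}(k^{(i)})$. Hence

$$x\cdot(\text{old score})\le N_{\ell+1}V_{\ell+1}+\mathbb E[\text{number of pairs that are not good}].\tag{3}$$

*Most pairs are good.* Fix $(A,Y)$ and $k\in K$, and let $c=c_\ell(k)$. Suppose first that the $m_c$ coins of this cell were uniform in every copy. Then $\xi_c$ would be a shifted binomial variable, taking each value with probability at most $m_c^{-1/2}\le2/\theta_\ell$. For a given $i$:

- Condition 1 fails with probability at most $m_c/\Delta_\ell^2\le2/Q^2$, by regularity and Chebyshev's inequality.
- The $2\Delta_\ell+1\ge\alpha_{\ell+1}$ integers within $\Delta_\ell$ of $k$ all lie in $[n]$. By (1), at most $36\theta_\ell/Q$ of them are not $(\ell+1)$-safe. So condition 1 holds and condition 2 fails with probability at most $72/Q$.
- Condition 3 fails with probability at most $x\cdot2s_{\ell+1}\cdot2/\theta_\ell=4/Q$.

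The total is at most $77/Q$.

Now let $\delta_c$ be the total variation distance from uniform of the coins of $c$, given $(A,Y)$. Couple each copy independently with uniform coins so that they differ with probability $\delta_c$. Changing one copy destroys at most three good pairs for this $k$: its own, and at most two whose values are less than $s_{\ell+1}$ from the new value. So this $k$ contributes at most $x(77/Q+3\delta_c)$ pairs that are not good, in expectation.

Each cell contains at most $2\alpha_\ell$ ranks, and $I(Z_\ell;A,Y)\le D_\ell$. By Cauchy–Schwarz and (2),

$$\mathbb E\sum_{k\in K}\delta_{c_\ell(k)}\le\Big(N_\ell\cdot2\alpha_\ell\sum_c\mathbb E\,\delta_c^2\Big)^{1/2}\le\sqrt{N_\ell\alpha_\ell D_\ell}=\frac{N_\ell}Q.$$

The last term of (3) is therefore at most $80N_{\ell+1}/Q$. Dividing (3) by $N_{\ell+1}=xN_\ell$ completes the proof. ∎

**Step 3: conclusion.**

*Proof of Proposition 1.* Let $A$ be the advice of the protocol. Since $n\ge a\theta_1^6$ and $\theta_1\ge Q^7$,

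$$I(A;Z_{\ge1})\le aQ\le\frac n{Q^6\theta_1^5}=D_1.$$

Each residue class modulo $s_1$ contains $N_1$ ranks. Taking $K$ to be its $1$-safe ranks turns the protocol into a $1$-strategy. Sum over the classes and apply (1). For uniform $k$, the probability that $f_1(k)$ equals the output or $\bot$ is at most $V_1+12/Q^2$.

By Lemma 2, this event contains the event that the protocol is correct. Lemma 3 gives $V_1\le1/2+(80R+1)/Q$. Adding $2/Q$ for ties and irregular reference lists gives at most $1/2+84R/Q$. ∎

*Proof of Theorem 1.* By averaging, we may fix any randomness used by the decoder. Put

$$R=2L(T+1),\qquad P=(b+1)B,\qquad G=\Big(\frac n{a+1}\Big)^{10^{-(R+2)}}.$$

The hypothesis gives $\Lambda\ge20$ and $R+2\le\Lambda/5$, so $10^{R+2}\le2^{2\Lambda/3}$. Therefore

$$G=P^{(2^\Lambda-2)/10^{R+2}}\ge P^{100}.$$

Also $R+1\le\Lambda\le\log n\le P$. The largest power of two $Q\le G$ thus satisfies the hypotheses of Lemma 1 and Proposition 1. The advantage over $1/2$ is at most

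$$84R/Q\le168P/G\le G^{-1/10}\le(\log n)^{-10}.$$

Since $G^{-1/10}$ is the first bound in the theorem, this proves both. ∎

### B.2 Proof of Theorem 2

All the constructions use one primitive. An *entry* is a tuple of $O(1)$ integers of $O(\log n)$ bits, including a type tag that we leave implicit. A position *publishes* an entry by keeping it in its state. A *request* specifies an interval for each field. Its answer is the number of matching entries at visible positions, together with the lexicographically first match.

**Lemma 4.** *If every position publishes at most $E$ entries and makes at most $E$ requests, then one layer of width $E^3(\log n)^{O(1)}$ answers all requests exactly, with or without the mask.*

*Proof.* Fill unused slots, and all slots of $\texttt{BOS}$, with entries of a type that is never requested. View an entry as a string of $g=O(\log n)$ bits. By dyadic decomposition, a request is a disjoint union of $(\log n)^{O(1)}$ subcubes, each defined by fixing some bits. We use two heads for each pair of an entry slot and a subcube of a request.

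Let $\mu_j$ be the number of fixed bits on which the entry at position $j$ disagrees with the subcube. Let $\nu_j<2^g$ be the integer that the entry spells. Both are affine in the bits of the entry, so they can be written as query–key inner products. Take $p$ to be a large multiple of $\log n$, and note that $e^{-(p+1)}$ rounds to zero.

The first head uses score $-(p+1)\mu_j$, except that $\texttt{BOS}$ has key zero and hence score zero. The value is $1$ at $\texttt{BOS}$ and $0$ elsewhere. The output is $[1/(1+\text{count})]_p$, which determines the count.

The second head uses score $-(p+1)(2^g\mu_j+\nu_j)$, with the bits of the entry as its value. It returns the first match whenever a match exists.

The position-wise map combines these results. There are $E^2(\log n)^{O(1)}$ heads, and the state has $E(\log n)^{O(1)}$ coordinates. ∎

Number the record positions $1,\dots,n$. Let $z_t$ be the bit string formed from the key, label and position of record $t$. These strings are distinct and have a common length $O(\log n)$. The $k$-th smallest of them, $z^*$, contains the answer.

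Every record publishes $(z_t,t)$. In one layer, a position can therefore fetch a visible record by its position, or count the visible records in given intervals of strings and positions.

**Part 1: two layers without the mask.** In the first layer, each record counts the strings that are at most its own and publishes this rank with its string. In the second, the question position requests rank $k$.

**Part 2: six layers when the question comes first.** Let $r_t$ be the rank of $z_t$ among the first $t$ strings. Its final rank lies in $[r_t,\,r_t+n-t]$. Call $t$ *low* if $r_t+n-t<k$, *high* if $r_t>k$, and *live* otherwise. Low records are smaller than $z^*$, high records are larger, and $z^*$ is live.

Let $\tau$ be the last live position. Then $z^*$ is among the first $\tau$ strings, and its rank there is

$$j=k-\#\{t>\tau:t\text{ is low}\}.$$

Both $j$ and $r_\tau$ lie in $[k-(n-\tau),\,k]$, so $|j-r_\tau|\le n-\tau$. We use positions $\tau,\dots,n$ to search this neighborhood of $z_\tau$.

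A *chunk* is an interval of positions $(e-2^i,e]$, where $2^i$ divides $e$. For every $i$, position $t+2^i$ computes the rank of $z_t$ within its chunk of size $2^i$ and publishes it with $z_t$. Call the chunk *ready* if $e+2^i\le\tau$, so that all these ranks are visible from $\tau$. Let $\mathcal C$ contain the last two ready chunks of each size.

These $O(\log n)$ chunks cover every $t<\tau$. To see this, note that the chunk $\{t\}$ is ready, and let $(e-2^i,e]$ be the largest ready chunk containing $t$. Its parent ends by $e+2^i$ and is not ready, so $\tau<e+3\cdot2^i$. At most one later chunk of size $2^i$ is therefore ready.

For a chunk in $\mathcal C$, let $h$ be the number of its strings that are at most $z_\tau$. If the chunk contains $z^*$, then the rank of $z^*$ in the chunk is within $|j-r_\tau|\le n-\tau$ of $h$. For $0\le\delta\le n-\tau$, position $\tau+\delta$ takes as candidates $z_\tau$ and the strings of ranks $h\pm\delta$ in each chunk of $\mathcal C$. Some position thus has $z^*$ as a candidate.

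The six layers do the following at each position $t$.

1. Read $k$, compute $r_t$, and fetch the strings $z_{t-2^i}$.
2. Compute the chunk ranks of those strings. Fetch the last visible live record, and call its position $\tau$.
3. Compute the counts $h$. At $t=n$, also compute $j$.
4. Fetch the candidates.
5. Rank each candidate among the first $\tau$ strings, and publish $(\tau,\text{rank},\text{string})$.
6. At $t=n$, request the entry that begins with $(\tau,j)$.

All positions from the true $\tau$ onward agree on its value. Earlier positions use a different value, or see no live record and publish no candidates, so they do not interfere. Lemma 4 applies with $E=O(\log n)$. ∎

### B.3 Proof of Theorem 3

We keep the strings $z_t$ and the target $z^*$. A *node* is a bit string $v$ no longer than the $z_t$. Its records are those whose strings extend $v$. The *index* of a record in $v$ is its place among the records of $v$ in order of position.

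Fix a node $v$, a power of two $m\in[2,n]$, and a positive multiple $c$ of $m$. For a node $u$ extending $v$, let $(\mathrm{lo}(u),\mathrm{hi}(u)]$ be the interval of ranks that the records of $u$ occupy among the first $c$ records of $v$. These intervals are disjoint for distinct nodes of the same length. Call $u$ *heavy* for $(v,m,c)$ if $\mathrm{hi}(u)-\mathrm{lo}(u)\ge m$. At most $c/m$ nodes of each length are heavy.

**Building the indices (four layers).** Each record does the following, in parallel for all prefixes $v$ of its string, all lengths $\lambda\ge|v|$, and all $m$.

1. It computes its index in $v$ and publishes it with $v$ and its string. If the index is $m$, it also publishes an *$m$-mark* for $v$.
2. If it has marked its own prefix $u$ of length $\lambda$ with $m$, it counts the visible $m$-marks on nodes of length $\lambda$ extending $v$. It publishes this count as the *serial number* of $u$ for $(v,\lambda,m)$.
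3. It writes its index in $v$ as $c+r$, where $m$ divides $c$ and $1\le r\le m$. If $c>0$, it fetches the position of the $c$-th record of $v$. It also fetches the node $u$ with serial number $r$ for $(v,\lambda,m)$, if that node is visible.
4. It computes $\mathrm{lo}(u)$ and $\mathrm{hi}(u)$ by counting, and publishes $(v,m,c,\lambda,\mathrm{lo}(u),\mathrm{hi}(u),u)$.

This takes $O(\log^3n)$ entries and requests per position.

The heavy nodes of length $\lambda$ are exactly those that received an $m$-mark from one of the first $c$ records of $v$. Their serial numbers are therefore at most $c/m$ and are visible to all later records. Consequently, *if $c\le m^2$ and $v$ has at least $c+m$ records, every node that is heavy for $(v,m,c)$ is published with its interval.*

**One search step (two layers).** The search state is a triple $(v,W,j)$, where $v$ is a prefix of $z^*$ with $W$ records and $z^*$ has rank $j$ among them. Initially $v$ is empty, $W=n$ and $j=k$. If $W\le36$, the step does nothing.

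Otherwise, let $m$ be the least power of two with $m\ge\sqrt W$. Let $c$ be the largest multiple of $m$ with $c+m\le W$. Then $W-c<2m$ and $m\le c\le m^2$. So $v$ is heavy, and all heavy nodes have been published.

Let $u$ be the longest heavy prefix of $z^*$. It is a proper prefix, since $m\ge2$. The child of $u$ that contains $z^*$ is not heavy, so its number of records is less than

$$m+(W-c)<3m<6\sqrt W.\tag{4}$$

Moreover,

$$\mathrm{lo}(u)<j\le\mathrm{hi}(u)+(W-c)<\mathrm{hi}(u)+2m.$$

The interval of $u$ has length at least $m$, so it contains one of $j$, $j-m$ and $j-2m$.

In the first layer, for every length $\lambda$ and each of these three numbers, request the entry for $(v,m,c,\lambda)$ whose interval contains that number. Each request has at most one match, so $u$ is among the nodes returned.

In the second layer, for both children of each returned node, count the records inside the child and the records smaller than it. These counts show which children contain the string of rank $k$. Move to the longest such child and update $W$ and $j$. By (4), the new value of $W/36$ is at most the square root of the old one.

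**Scratch tokens before the question (two layers).** If $a\ge1$, take $v$ empty, $c=n$, and $m$ the least power of two with $m\ge n/a$. There are at most $n/m\le a$ heavy nodes of each length. During layers 3 and 4, the $r$-th scratch token fetches the nodes with serial number $r$ and publishes their intervals.

The question position performs one search step with these parameters. Here $W-c=0$, so the step reaches a node with fewer than $m\le4n/(a+1)$ records. The bound $4n/(a+1)$ also holds trivially when $a=0$. After $i$ further steps,

$$W\le36\Big(\frac n{a+1}\Big)^{2^{-i}}.\tag{5}$$

**Scratch tokens after the question (four layers).** Let $\rho=\lceil B^{1/4}\rceil$. Suppose the first of the last $b+1$ positions holds a search state with $W\le(b+1)\rho$. All of these positions copy $v$. Each then fetches up to $\rho$ records of $v$ by index, so that together they fetch all of them. Next they compute and publish the ranks of those records among all $n$ strings. Finally, the last position requests rank $k$ and obtains $z^*$.

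**Resources.** The indices, the initial step and the final stage use ten layers. The remaining layers perform $\lfloor(L-10)/2\rfloor\ge L/13$ search steps at the question position, and as many at each generated position. A generated token carries the current search state, which has $O(\log n)$ bits. The total number of steps is at least

$$L(T+1)/13\ge4\Lambda\ge\Lambda+3.$$

By (5), the search ends with $W\le36((b+1)B)^{1/8}$. For large $C$ this is at most $(b+1)\rho$, so the final stage applies.

Each position uses $O(\rho+\log^3n)$ entries and requests. By Lemma 4, the width is $\rho^3(\log n)^{O(1)}$, which is at most $B$ for large $C$. ∎
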